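# On the Cost of Designing Scenario Trees Node by Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keutchayan, Munger and Gendreau bound the optimal-value error of a scenario tree by a weighted sum of worst-case integration errors, one per node. They propose this sum as a figure of merit for tailoring trees to a class of problems. We ask whether the trees that minimize it are the best ones for the class. We consider problems with $T$ random stages, at most $K$ options per stage, and a bounded revenue that is affine in independent price vectors of dimension $d\ge3$ with bounded densities. The problems may also depend on arbitrary discrete events, which are independent of the prices and are enumerated. The price tree has any shape, has normalized positive weights, and is common to the whole class. For fixed $d,T,K$, for the worst price density, and up to logarithmic factors, we determine the fewest scenarios that meet given tolerances on both the error and the figure of merit. With explicit exponents $p_1<p_2<\cdots$, an error $\varepsilon$ costs $\varepsilon^{-p_T-(T-1)p_1}$ scenarios. Minimizers of the figure of merit need $\varepsilon^{-p_1-\cdots-p_T}$, even when it is built on the smallest admissible function sets. For $T\ge3$ they are therefore polynomially suboptimal.

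**Keywords.** Multistage stochastic programming, scenario trees, figure of merit, minimax error.

## 1 Introduction

A scenario tree replaces each conditional expectation of a multistage stochastic program by a finite sum. Its number of scenarios is roughly a product of branching factors, so an excess of branching at each stage compounds over the horizon. The criterion used to allocate the branches therefore matters greatly.

General-purpose methods come with well-known guarantees. Consider $T$ random stages of dimension $d$ and a tolerance $\varepsilon$. Conditional sampling uses about $\varepsilon^{-2T}$ scenarios; see Shapiro [15], and Reaiche [13] for a lower bound for that method. Stagewise quantization uses about $\varepsilon^{-dT}$; see Pflug and Pichler [11]. Multilevel estimators, such as those of Şen et al. [14], combine several trees with signs and are outside our scope.

To obtain smaller trees, Keutchayan et al. [8] propose to tailor them to a class of problems. Their Theorem 4.3 bounds the optimal-value error by a weighted sum of node discretization errors. Their Corollary 4.5 replaces each of these by a worst-case integration error over a set of recourse functions. The resulting *figure of merit* depends only on the tree and the class, and a generation method based on such a criterion is developed in [9]. It does not seem to have been asked whether minimizing it yields the best trees for the class. There is a reason for doubt: the figure of merit lets every node face its own worst problem, whereas one problem is posed to the whole tree.

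We settle this question for the class described in Section 2.1. It has at most $K$ options per stage, a revenue affine in independent price vectors of dimension $d\ge3$, and arbitrary discrete events that are kept exactly. Define
$$p_1=\frac{2d}{d+3},\qquad p_{k+1}=\frac{2d}{d+4-2p_k}. \tag{1}$$
These exponents increase strictly to $\min\{2,d/2\}$. Suppose that one price tree must have error at most $\varepsilon$ on every problem of the class, and figure of merit at most $\gamma\in[\varepsilon,\infty]$. We prove that, for fixed $d,T,K$ and up to logarithmic factors, the number of scenarios required is
$$N^*(\varepsilon,\gamma)=\varepsilon^{-p_T}\prod_{k=1}^{T-1}\max\{\varepsilon^{-p_1},\gamma^{-p_k}\}. \tag{2}$$
The upper bound holds for all bounded price densities. The lower bound holds for one fixed continuous density and for trees of every shape.

The figure of merit thus charges the exponent $p_k$ at every node followed by $k$ stages, while the actual error charges it only at the root. For $d=3$ and $T=10$, the best trees have about $\varepsilon^{-10.48}$ scenarios, and the minimizers of the figure of merit need about $\varepsilon^{-13.58}$.

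Several of our tools have a history. The gap between worst-case and randomized integration goes back to Bakhvalov [1], and it was studied for convex functions by Katscher et al. [7]. Our quadrature rule is a variant of Haber's [5]. The exponent $1/p_1$ is the one found in the approximation of zonoids; see Bourgain et al. [2] and Siegel [16]. Our sets of recourse functions are convex analogues of the neural tree spaces of E and Wojtowytsch [4]. Sharp $L^2$ entropy bounds for one hidden layer are due to Siegel and Xu [17]. For more layers, Nakhleh and Nowak [10] leave a gap between the exponents $2d/(d+3)$ and $2$, so we prove the estimates that we need.

Section 2 defines the problems, the trees and the two criteria. Sections 3 and 4 prove the upper and the lower bound in (2), and Section 5 draws conclusions.

## 2 Preliminaries

We fix integers $d\ge3$, $T\ge1$, $K\ge2$ and a real number $\Lambda\ge3/2$. Stages run from $0$ to $T$. As in [8], $y_{..t}$ stands for $(y_0,\dots,y_t)$, and likewise for other sequences. We write $\mu(f)=\int f\,d\mu$.

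### 2.1 Problem formulation

At each stage $t\ge1$, a price vector $\xi_t$ and an event $\eta_t$ are observed before the decision $y_t$ is made.

**Condition 1.** The vectors $\xi_1,\dots,\xi_T$ are independent, and the law $\mu_t$ of $\xi_t$ has a density at most $\Lambda$ on $[0,1]^d$. The process $\eta=(\eta_1,\dots,\eta_T)$ takes finitely many values and is independent of $\xi$.

**Condition 2.** The feasible sets $Y_0$ and $Y_t(y_{..t-1};\eta_{..t})$ have between $1$ and $K$ elements.

**Condition 3.** The total revenue is $q(y,\eta;\xi)=a_0(y,\eta)+\sum_t\langle a_t(y,\eta),\xi_t\rangle$, with $|a_0|+\sum_t\|a_t\|_1\le1$.

Given $\mu_1,\dots,\mu_T$, let $\mathcal P$ be the class of all such problems. The number of events, their joint law and their effect on the data are unrestricted. They may describe outages or orders, for example, while $\xi_t$ may be the innovation of a linear price model.

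Starting from $Q_T=q$, dynamic programming gives
$$F_t(y_{..t},\eta_{..t};\xi_{..t+1})=\mathbb E\Big[\max_{y_{t+1}}Q_{t+1}(y_{..t+1},\eta_{..t+1};\xi_{..t+1})\,\Big|\,\eta_{..t}\Big],$$
$$Q_t(y_{..t},\eta_{..t};\xi_{..t})=\int F_t(y_{..t},\eta_{..t};\xi_{..t},x)\,\mu_{t+1}(dx),$$
where the first expectation is over $\eta_{t+1}$ only. We call $F_t$ the *recourse function*. The optimal value is $\max_{y_0}Q_0(y_0)$.

### 2.2 Scenario-tree formulation

A *price tree* $\mathcal T$ is a finite tree of depth $T$, with root $n_0$ and set $\mathcal N_t$ of stage-$t$ nodes. Each child $m\in C(n)$ of a node $n$ carries a point $\zeta^m\in[0,1]^d$ and a weight $w^m>0$. The weights of siblings sum to one. We denote by $W^n$ the product of the weights on the path to $n$, and by $\zeta^{..n}$ the sequence of points on that path. The *scenarios* are the leaves.

The *rule* at $n\in\mathcal N_t$ is the measure $\nu^n$ that puts mass $w^m$ at $\zeta^m$ for each $m\in C(n)$. Its integration errors are
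$$\mathcal E^n(f)=\nu^n(f)-\mu_{t+1}(f),\qquad \mathrm E^n_{\rm wc}(\mathcal G)=\sup_{f\in\mathcal G}|\mathcal E^n(f)|.$$

The approximate problem discretizes the prices and keeps the events. In the terms of [8], its scenario tree is the product of $\mathcal T$ with the event tree. We set $\widehat Q^n=q(\cdot,\cdot;\zeta^{..n})$ at the leaves and
$$\widehat Q^n(y_{..t},\eta_{..t})=\sum_{m\in C(n)}w^m\,\mathbb E\Big[\max_{y_{t+1}}\widehat Q^m(y_{..t+1},\eta_{..t+1})\,\Big|\,\eta_{..t}\Big].$$
The optimal-value error is $\Delta Q=\max\widehat Q^{n_0}-\max Q_0$. The price tree may depend on $\mu_1,\dots,\mu_T$, but not on the events or on the problem.

### 2.3 Recourse functions and the two criteria

Let $\mathcal H_0^D$ consist of the functions $a_0+\langle a,x\rangle$ on $[0,1]^D$ with $|a_0|+\|a\|_1\le1$. For $k\ge1$, put
$$\mathcal M_k^D=\{\max(f_1,\dots,f_K): f_i\in\mathcal H_{k-1}^D\},\qquad \mathcal H_k^D=\overline{\operatorname{conv}}\,\mathcal M_k^D,$$
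with closure in the uniform norm. We omit the superscript when $D=d$.

These sets contain $0$ and increase with $k$. Their members are convex, bounded by $1$, and $1$-Lipschitz for the $\ell_\infty$ norm. Fixing some coordinates of a member of $\mathcal H_k^D$, or integrating them out, gives a member of the corresponding set in the remaining coordinates.

**Lemma 2.1.** *Let $0\le t<T$.*

*(a) For every problem in $\mathcal P$, we have $F_t(y_{..t},\eta_{..t};\cdot)\in\mathcal H_{T-t}^{d(t+1)}$.*

*(b) For every $f$ in a dense subset of $\mathcal H_{T-t}$, some problem in $\mathcal P$ has no choice at stages $0,\dots,t$ and satisfies $F_t=f(\xi_{t+1})$ and $\Delta Q=\sum_{n\in\mathcal N_t}W^n\mathcal E^n(f)$.*

*Proof.* Part (a) follows by backward induction from $Q_T\in\mathcal H_0^{dT}$.

For (b), take $f$ built from affine functions by $T-t$ rounds of maxima and finite convex combinations. Such functions are dense. Let $\eta_{t+1}$ draw a term of the outermost combination, and let $y_{t+1}$ select an argument of that maximum. Let $\eta_{t+2}$ list one independent draw from every combination at the next level, and continue in this way. After $y_T$, an affine function $\ell$ has been selected, and we set $q=\ell(\xi_{t+1})$. The two recursions give the stated formulas. ∎

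Thus $\mathcal H_{T-t}$ is the smallest closed function set that can serve the whole class at stage $t$ in Corollary 4.5 of [8].

**Definition 2.2.** *The* worst-case optimal-value error *and the* figure of merit *of $\mathcal T$ are*
$$\mathrm{Err}(\mathcal T)=\sup_{\mathcal P}|\Delta Q|,\qquad \mathrm{Mer}(\mathcal T)=\sum_{t=0}^{T-1}\sum_{n\in\mathcal N_t}W^n\,\mathrm E^n_{\rm wc}(\mathcal H_{T-t}).$$

We also need a quantity in which a single function must serve all nodes of a stage:
$$B_t=\sup_{F\in\mathcal H_{T-t}^{d(t+1)}}\ \sum_{n\in\mathcal N_t}W^n\big|\mathcal E^n\big(F(\zeta^{..n},\cdot)\big)\big|.$$
Note that $B_0=\mathrm E^{n_0}_{\rm wc}(\mathcal H_T)$.

**Lemma 2.3.** *Every price tree satisfies $B_0\le\mathrm{Err}\le\mathrm{Mer}$ and $\mathrm{Err}\le\sum_{t<T}K^{t+1}B_t$.*

*Proof.* The first inequality follows from Lemma 2.1(b).

For $n\in\mathcal N_t$, put $D^n(\eta_{..t})=\max_{y_{..t}}|\widehat Q^n-Q_t(\cdot;\zeta^{..n})|$. This vanishes at the leaves. Subtracting the two recursions gives
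$$D^n\le\max_{y_{..t}}\big|\mathcal E^n\big(F_t(y_{..t},\eta_{..t};\zeta^{..n},\cdot)\big)\big|+\sum_{m\in C(n)}w^m\,\mathbb E[D^m\mid\eta_{..t}].$$
Iterating from the root yields
$$|\Delta Q|\le\sum_{t<T}\mathbb E\sum_{n\in\mathcal N_t}W^n\max_{y_{..t}}\big|\mathcal E^n\big(F_t(y_{..t},\eta_{..t};\zeta^{..n},\cdot)\big)\big|. \tag{3}$$
This is Theorem 4.3 of [8], with the maximum extended to all feasible decisions. By Lemma 2.1(a), the right-hand side is at most $\mathrm{Mer}$. Replacing each maximum by a sum over at most $K^{t+1}$ sequences gives the last inequality. ∎

### 2.4 Conventions

Positive constants $c,C$ depend only on $d,T,K,\Lambda$ and may change between occurrences. We write $A\lesssim B$ for $A\le CB\log^C(2+\lambda)$, where $\lambda$ is the large parameter of the statement ($1/\varepsilon$, $b$, $R$ or $N$). We write $A\approx B$ if $A\lesssim B\lesssim A$. The *entropy* $H(\mathcal F,r)$ is the logarithm of the least size of a uniform $r$-net of $\mathcal F$ contained in $\mathcal F$.

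Let $p_k(D)$ be given by (1) with $D\ge3$ in place of $d$, and let $p_0(D)=0$. With $\theta(p)=\min\{2-p,(3-p)/2\}$, we have
$$1\le p_1(D)<p_2(D)<\dots<\min\{2,D/2\},\qquad \frac D{p_k(D)}=\frac D2+\theta\big(p_{k-1}(D)\big). \tag{4}$$
Indeed, the map $p\mapsto 2D/(D+4-2p)$ is increasing, and it exceeds $p$ below its fixed points $2$ and $D/2$.

For $0<\delta\le1$, put $v_\delta(r)=\min\{r,\delta\}\min\{r,\delta^2\}$. Checking the three ranges of $r$ gives
$$v_\delta(r)\,r^{-p}\le\delta^{2\theta(p)}\qquad(r>0,\ 0\le p\le2). \tag{5}$$

A variable $X$ is *$s^2$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We use the inequalities of Hoeffding and Bernstein, together with the following standard facts; see [18].

- The expected maximum modulus of $M$ such variables is at most $s\sqrt{2\log 2M}$.
- If $|X'|\le|X|$, then $X'-\mathbb EX'$ is $Cs^2$-subgaussian.
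- (Dudley's inequality.) Let $(X_f)$ be a continuous process on a set $\mathcal F\ni0$ of functions bounded by $1$. If $X_0=0$ and $X_f-X_g$ is $s^2\|f-g\|_\infty^2$-subgaussian, then $\mathbb E\sup_f X_f\le Cs\int_0^1\sqrt{H(\mathcal F,r)}\,dr$.

## 3 Upper bound on the number of scenarios

This section leads to Theorem 3.4, which constructs trees of size (2). We first measure the sets of recourse functions, then build a rule for one node, and finally combine many copies of it.

**Lemma 3.1.** *For $3\le D\le dT$ and $0\le k\le T$, we have $H(\mathcal H_k^D,\varepsilon)\lesssim\varepsilon^{-p_k(D)}$.*

The proof combines Dudley's approximation by polytopes [3] with Maurey's sampling argument [12].

*Proof.* We write $p_k$ for $p_k(D)$ and argue by induction. The case $k=0$ is finite-dimensional.

Let $k\ge1$ and let $\varepsilon$ be small. Put $\delta=\varepsilon^{p_k/D}$, so that $\varepsilon\le\delta^2$, and choose $J$ with $2^{-J}\le\varepsilon<2^{1-J}$. Taking maxima of net elements and using the induction hypothesis, we obtain $2^{-j}$-nets $\mathcal A_j$ of $\mathcal M_k^D$ with
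$$\mathcal A_0=\{0\},\qquad \log|\mathcal A_j|\lesssim2^{jp_{k-1}}\quad(j\le J). \tag{6}$$

A dense subset of $\mathcal H_k^D$ consists of the means $\mathbb Ef$ of finitely supported random elements $f$ of $\mathcal M_k^D$. Let $f_j\in\mathcal A_j$ be nearest to $f$. Then $\mathbb Ef$ is within $\varepsilon$ of $\sum_{j=1}^J\mathbb E[f_j-f_{j-1}]$.

Fix $j$, and put $h=f_j-f_{j-1}$ and $v=v_\delta(2^{-j})$. We shall show that $\mathbb Eh$ is determined within $C\varepsilon$ by a description of length $\lesssim\delta^{-D}=\varepsilon^{-p_k}$. This proves the lemma, since the factor $J$ in the accuracy costs only logarithms.

*Step 1: a partition.* The function $G(x)=\mathbb E[f_j+f_{j-1}](x)+\|x\|_2^2$ is convex and $C$-Lipschitz. Choose subgradients $g(x)$ of norm at most $C$, and take a maximal $\delta$-separated family among the points $x+g(x)$. It has at most $C\delta^{-D}$ members $x_i+g_i$. For every $x$, some $i$ satisfies
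$$0\le G(x)-G(x_i)-\langle g_i,x-x_i\rangle\le\langle g(x)-g_i,x-x_i\rangle\le\tfrac14\|x+g(x)-x_i-g_i\|_2^2\le\tfrac14\delta^2 .$$
Rounding the coefficients of these tangent planes gives a maximum $\Psi$ of $C\delta^{-D}$ affine functions with $\|G-\Psi\|_\infty\le\delta^2$. Its description has length $\lesssim\delta^{-D}$.

The cube is covered by the full-dimensional polytopes $P$ on which one of these affine functions equals $\Psi$. For $x,x'\in P$, the midpoint convexity gap of $G$ is at least $\|x-x'\|_2^2/4$ and at most $2\delta^2$. Hence $P$ has diameter at most $C\delta$.

*Step 2: interpolation.* In each $P$, fix a simplex of largest volume, with vertices $z_0,\dots,z_D$. The barycentric coordinates of $x\in P$ are ratios of volumes, so $|\lambda_l(x)|\le1$. Assign each $x$ to one polytope containing it, and set
$$\mathcal Rh(x)=h(x)-\sum_l\lambda_l(x)h(z_l).$$
All these choices depend only on $\Psi$. Since $\|h\|_\infty\le3\cdot2^{-j}$ and $h$ is $2$-Lipschitz, we have $|\mathcal Rh(x)|\le C\min\{2^{-j},\delta\}$.

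Split $\lambda_l=\lambda_l^+-\lambda_l^-$ into positive and negative parts. Put $s=\sum\lambda_l^+=1+\sum\lambda_l^-$ and $z=s^{-1}\sum\lambda_l^+z_l\in P$. The linear functionals
$$J'(u)=u(x)+\sum\lambda_l^-u(z_l)-su(z),\qquad J''(u)=\sum\lambda_l^+u(z_l)-su(z)$$
vanish on affine functions and are nonnegative on convex functions. They also satisfy $\mathcal Ru(x)=J'(u)-J''(u)$. Therefore
$$\mathbb E|\mathcal Rh(x)|\le(J'+J'')(G)=(J'+J'')(G-\Psi)\le C\delta^2 .$$
Together with the pointwise bound, this gives $\mathbb E|\mathcal Rh(x)|^2\le Cv$.

*Step 3: sampling.* We have $\varepsilon\min\{2^{-j},\delta\}\le2v$ and $v\ge\varepsilon^2/4$. Apply Bernstein's inequality and a union bound over a grid of mesh $\varepsilon$. This gives $M\le Cv\varepsilon^{-2}\log(1/\varepsilon)$ realizations of $h$ for which the average of $\mathcal Rh$ is within $\varepsilon$ of $\mathbb E\mathcal Rh$ on the grid. By (4), (5) and (6), listing them takes length
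$$\lesssim v\,\varepsilon^{-2}2^{jp_{k-1}}\le\delta^{2\theta(p_{k-1})}\varepsilon^{-2}=\delta^{-D}.$$
We also record $\Psi$ and the values $\mathbb Eh(z_l)$, rounded to multiples of $\varepsilon$. These data determine $\mathbb Eh$ within $C\varepsilon$ on the grid, and hence everywhere by Lipschitz continuity. ∎

We now define the *stratified rule with parameter $b$* for a law $\mu$ with density at most $\Lambda$. Cut $[0,1]^d$ into cubes $I$ of side $\delta=1/\lceil b^{1/d}\rceil$. For $\mu(I)>0$, let $\mu_I$ be the conditional law on $I$.

The probability measures on the support of $\mu_I$ that have the same mean as $\mu_I$ form a compact convex set. Its extreme points have at most $d+1$ atoms [19]. By Choquet's theorem, there is a random extreme point $\nu_I$ whose expectation is $\mu_I$. Draw these independently, and put $\nu=\sum_I\mu(I)\nu_I$. This rule has at most $Cb$ points, each of weight at most $C/b$. Write $\mathcal E=\nu-\mu$.

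**Lemma 3.2.** *(a) If $f,f'\in\mathcal H_T$ and $\|f-f'\|_\infty\le r$, then $\mathcal E(f-f')$ is $C\delta^dv_\delta(r)$-subgaussian. In particular, it is $Cr^2/b$-subgaussian, and $\mathbb E|\mathcal E(f)|\le Cb^{-1/p_1}$.*

*(b) For $1\le k\le T$, we have $\mathbb E\sup_{f\in\mathcal H_k}|\mathcal E(f)|\lesssim b^{-1/p_k}$.*

*Proof.* (a) Let $o_I(u)$ be the uniform distance on $I$ from $u$ to the affine functions. Let $z$ be the centre of $I$. Subtract from $f$ a supporting affine function at $z$. The difference is nonnegative and is largest at a vertex, so
$$o_I(f)\le\sum_{\sigma\in\{\pm1\}^d}\big[f(z+\delta\sigma/2)+f(z-\delta\sigma/2)-2f(z)\big].$$
For fixed $\sigma$, the cubes form at most $d\delta^{1-d}$ chains in the direction $\sigma$. Along a chain, the slopes of $f$ increase and stay in $[-1,1]$, so the brackets sum to at most $\delta$. Hence $\sum_Io_I(f)\le C\delta^{2-d}$.

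For $h=f-f'$, it follows that
$$\max_I o_I(h)\le\min\{r,\delta\},\qquad\sum_Io_I(h)\le C\delta^{-d}\min\{r,\delta^2\}.$$
The variable $\mathcal E(h)$ is a sum of independent centred terms, bounded in modulus by $2\Lambda\delta^do_I(h)$. Hoeffding's lemma gives the first claim. The other two follow from $v_\delta(r)\le r^2$ and, with $f'=0$, from $v_\delta(r)\le\delta^3$.

(b) It suffices to take the supremum over $\mathcal M_k$. Use the nets (6) with $D=d$, down to the first $J$ with $2^{-J}\le1/b$. By (a), (5) and (4), the expectation is at most
$$\frac2b+C\sum_{j=1}^J\sqrt{\delta^dv_\delta(2^{-j})\log\big(2|\mathcal A_j||\mathcal A_{j-1}|\big)}\ \lesssim\ \delta^{d/2+\theta(p_{k-1})}=\delta^{d/p_k}\le b^{-1/p_k}.\qquad∎$$

The next lemma shows why the root is special. When a stage has many nodes with independent rules, no single recourse function is unfavourable to most of them.

**Lemma 3.3.** *Suppose that a tree has been built up to stage $t\in\{1,\dots,T-1\}$, with $W^n\le\omega$ for all $n\in\mathcal N_t$. Give these nodes independent stratified rules with parameter $b$. Then*
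$$\mathbb EB_t\le Cb^{-1/p_1}+C\sqrt{\omega/b}.$$

*Proof.* For $F\in\mathcal H_{T-t}^{d(t+1)}$, put
$$X^n_F=\big|\mathcal E^n\big(F(\zeta^{..n},\cdot)\big)\big|,\qquad\Phi(F)=\sum_nW^nX_F^n.$$
Lemma 3.2(a) gives $\mathbb E\Phi(F)\le Cb^{-1/p_1}$.

If $\|F-F'\|_\infty\le r$, then $|X_F^n-X_{F'}^n|$ is dominated by the modulus of a $Cr^2/b$-subgaussian variable. These differences are independent over $n$, and $\sum_n(W^n)^2\le\omega$. Hence the increments of $\Phi-\mathbb E\Phi$ are $Cr^2\omega/b$-subgaussian.

Now apply Dudley's inequality. Its integral is finite by Lemma 3.1, because $p_{T-t}(d(t+1))<2$. ∎

**Theorem 3.4.** *Let $\mu_1,\dots,\mu_T$ satisfy Condition 1, let $0<\varepsilon\le1/2$, and let $\varepsilon\le\gamma\le\infty$. There is a price tree with $\mathrm{Err}\le\varepsilon$, $\mathrm{Mer}\le\gamma$, and $\lesssim N^*(\varepsilon,\gamma)$ scenarios.*

*Proof.* Give every node of stage $t$ an independent stratified rule with parameter $b_t$, where
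$$b_0=\lceil\varepsilon^{-p_T}\rceil,\qquad b_t=\big\lceil\max\{\varepsilon^{-p_1},\gamma^{-p_{T-t}}\}\big\rceil\quad(t\ge1).$$
The tree has at most $CN^*(\varepsilon,\gamma)$ leaves. Lemma 3.2(b) gives $\mathbb E\,\mathrm{Mer}\lesssim\gamma$ and $\mathbb EB_0\lesssim\varepsilon$.

For $t\ge1$, Lemma 3.3 applies with $\omega=C/b_0$, conditionally on the earlier stages. Since $p_T\ge p_1\ge1$, we have $b_0b_t\ge\varepsilon^{-2}$, and so $\mathbb EB_t\le C\varepsilon$. Lemma 2.3 now gives $\mathbb E\,\mathrm{Err}\lesssim\varepsilon$.

By Markov's inequality, some realization has both criteria at most three times their means. Applying this construction with $\varepsilon$ and $\gamma$ divided by a suitable logarithmic factor completes the proof. ∎

## 4 Lower bound on the number of scenarios

Our goal in this section is Theorem 4.5, the converse of Theorem 3.4. We exhibit oscillating functions that are differences of recourse functions, hide them in a price density, and then count the leaves of any accurate tree.

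Let $\|\cdot\|_k$ be the gauge of the closed, symmetric, convex set $\mathcal H_k-\mathcal H_k$. For complex functions, we add the gauges of the real and imaginary parts. We have $\|u\|_\infty\le2\|u\|_k$, $\|u\|_{k+1}\le\|u\|_k$ and $\|1\|_k\le1$.

For $a\in[0,1]^d$ and $s\in[0,d]$, the *ridge function* $r_{a,s}(x)=(\langle a,x\rangle-s)_+/(2d)$ belongs to $\mathcal H_1$. For $\phi\in C^2$, Taylor's formula reads
$$\phi(\langle a,x\rangle)=\phi(0)+\phi'(0)\langle a,x\rangle+2d\int_0^d\phi''(s)\,r_{a,s}(x)\,ds. \tag{7}$$
In particular, $e_\omega(x)=e^{2\pi i\langle\omega,x\rangle}$ satisfies $\|e_\omega\|_1\le C(1+\|\omega\|_\infty^2)$ for $\omega\in\mathbb R_+^d$.

The first lemma says that one additional stage allows one multiplication.

**Lemma 4.1.** *We have $\|uv\|_{k+1}\le C(\|u\|_\infty\|v\|_k+\|v\|_\infty\|u\|_k)$.*

*Proof.* We may assume that $u$ and $v$ are real and nonzero. The identity
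$$|f-g|=(\max(f,g)-f)+(\max(f,g)-g)$$
gives $\||u|\|_{k+1}\le2\|u\|_k$. With $A=\|u\|_\infty$, we have $u^2=\int_{-A}^A|u-s|\,ds-A^2$. Hence $\|u^2\|_{k+1}\le14\|u\|_\infty\|u\|_k$. Apply this to
$$4uv=(\lambda u+v/\lambda)^2-(\lambda u-v/\lambda)^2,\qquad\lambda^2=\|v\|_\infty/\|u\|_\infty.\qquad∎$$

We also need an inequality of Ingham's type [6]. There is a constant $\kappa\ge1$ such that, for every finite family of frequencies that is $\kappa$-separated in $\ell_\infty$,
$$\int_{[0,1]^d}\Big|\sum_\omega a_\omega e_\omega\Big|^2\ge c\sum_\omega|a_\omega|^2 . \tag{8}$$
To see this, insert a smooth weight $\chi\not\equiv0$ supported in the cube, with $0\le\chi\le1$. Its Fourier transform decays rapidly. For large $\kappa$, the off-diagonal entries in each row of the Gram matrix therefore sum in modulus to at most half the diagonal entry.

For $R$ a power of two, let $A_R=\{1\}\times\{0,\frac1R,\dots,\frac{R-1}R\}^{d-1}$. Let $\pi_R$ be the law of $r_{a,s}$ when $(a,s)$ is uniform on $A_R\times[0,d]$. For a signed measure $\lambda$ of total mass zero, put
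$$|\lambda|_{1,R}=\int|\lambda(r)|\,\pi_R(dr),\qquad|\lambda|_{k,R}=\sup_{f\in\mathcal H_k}|\lambda(f)|\quad(k\ge2).$$

**Lemma 4.2.** *Let $1\le k\le T$, let $R$ be a power of two, and put $M=R^d$. There is a $\kappa$-separated set $\Gamma_{k,R}\subset[0,\kappa(2R-1)]^d$ of $M$ frequencies, all with first coordinate at least $\kappa$, that has the following property. For independent uniform signs $\sigma_\omega$, the function $U_{k,R}=\sum_{\omega\in\Gamma_{k,R}}\sigma_\omega e_\omega$ satisfies*
$$\mathbb E\|U_{k,R}\|_\infty\lesssim M^{1/2},\qquad\mathbb E\|U_{k,R}\|_k\lesssim M^{1/2+1/p_k}.$$
*Moreover, there is a random variable $Z$ with $\mathbb EZ\lesssim M^{1/2+1/p_k}$ such that $|\lambda(\operatorname{Re}U_{k,R})|\le Z\,|\lambda|_{k,R}$ for all $\lambda$ of total mass zero.*

*Proof.* The bound on the uniform norm holds for any such set. It follows from Hoeffding's inequality on a grid of mesh $R^{-d-1}$, since $U_{k,R}$ is $CR^{d+1}$-Lipschitz.

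*Basis.* Take $\Gamma_{1,R}=\{\kappa ja: R\le j<2R,\ a\in A_R\}$. This set has the required size, location and separation. We can write
$$U_{1,R}(x)=\sum_{a\in A_R}\phi_a(\langle a,x\rangle),\qquad\phi_a(s)=\sum_j\sigma_{\kappa ja}e^{2\pi i\kappa js}.$$
The same grid argument gives $\mathbb E\max_a\sup_{[0,d]}|\phi_a''|\lesssim R^{5/2}$. Also $|\phi_a(0)|+|\phi_a'(0)|\le CR^2$. By (7),
$$\mathbb E\|U_{1,R}\|_1\lesssim R^{d-1}R^{5/2}=M^{1/2+1/p_1}.$$
Since $\operatorname{Re}\phi_a'(0)=0$ and $\lambda(1)=0$, formula (7) also shows that we may take $Z=2d^2R^{d-1}\max_a\sup_{[0,d]}|\phi_a''|$.

*Inductive step.* Let $S$ be the largest power of two not exceeding $R^{2p_k/d}$. Then $S\le R$ by (4). Put
$$\Gamma_{k+1,R}=\Gamma_{k,S}+2\kappa S\,\{0,\dots,R/S-1\}^d .$$
Again the size, location and separation are as required. The function $U_{k+1,R}$ is a sum of $(R/S)^d$ terms. Each is a copy of $U_{k,S}$ multiplied by some $e_\omega$ with $\|e_\omega\|_k\le CR^2$. Lemma 4.1 gives
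$$\mathbb E\|U_{k+1,R}\|_{k+1}\lesssim(R/S)^dS^{d/2}\big(S^{d/p_k}+R^2\big)\le CR^{d+2-p_k}=CM^{1/2+1/p_{k+1}}.$$
We may take $Z=2\|U_{k+1,R}\|_{k+1}$. ∎

An irregular tree may use rules with many points of very small weight. To cover this case, call a probability measure *$(b,\tau)$-concentrated* if it gives mass at least $1-\tau$ to a set of at most $b$ points.

**Lemma 4.3.** *There is a law $\mu^*$ on $[0,1]^d$, with a continuous density between $1/2$ and $3/2$, that has the following property. For each integer $b\ge1$ there are $\tau\gtrsim1$ and a power of two $R$ such that every $(b,\tau)$-concentrated $\nu$ satisfies*
$$|\nu-\mu^*|_{k,R}\gtrsim b^{-1/p_k}\qquad(1\le k\le T).$$

*Proof.* For $j\ge1$, put $R=2^j$ and $M=R^d$. Use independent sign vectors $\sigma$ for all pairs $(k,j)$. Call the vector of $(k,j)$ *regular* if
$$\|U_{k,R}\|_\infty\le L_jM^{1/2},\qquad Z\le L_jM^{1/2+1/p_k}.$$
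By Lemma 4.2 and Markov's inequality, we can choose $L_j=Cj^C\ge1$ so that regularity fails with probability at most $j^{-2}$.

Set $u_{k,j}=\operatorname{Re}U_{k,R}/(L_jM^{1/2})$ in the regular case, and $u_{k,j}=0$ otherwise. The function
$$1+\sum_{k=1}^T\sum_{j\ge1}\alpha_j\Big(u_{k,j}-\int u_{k,j}\Big),\qquad\alpha_j=\frac1{8Tj^2},$$
is a continuous probability density between $1/2$ and $3/2$.

Fix $(k,j)$ with $j$ large, and condition on all other signs. Write $u_\sigma$ for $u_{k,j}$ and $\mu_\sigma$ for the resulting law. With small constants $c_0,c_1$, put
$$\beta=c_0\alpha_jL_j^{-2},\qquad\tau_j=\beta/16,\qquad b_j=\lfloor c_1M/j\rfloor.$$
Call $\sigma$ *easy* if it is regular and some $(b_j,\tau_j)$-concentrated $\nu_\sigma$ satisfies $|\nu_\sigma-\mu_\sigma|_{k,R}<\beta M^{-1/p_k}/16$.

Encode each such $\nu_\sigma$ as follows. Keep its $b_j$ distinguished points, round them to a grid of mesh $M^{-2}$, and round their weights down to multiples of $M^{-3}$. For small $c_1$, there are at most $(CM^{2d+3})^{b_j}\le e^{M/16}$ codes.

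Suppose that two easy vectors $\sigma,\sigma'$ have the same code and differ in at least $M/4$ positions. The function $g=u_\sigma-u_{\sigma'}$ is bounded by $2$ and is $CM$-Lipschitz. Hence
$$|\nu_\sigma(g)-\nu_{\sigma'}(g)|\le4\tau_j+C/M=\beta/4+C/M.$$
By regularity, $|\lambda(g)|\le2M^{1/p_k}|\lambda|_{k,R}$ for every $\lambda$ of total mass zero. Thus $|(\nu_\sigma-\mu_\sigma)(g)|\le\beta/8$, and the same holds for $\sigma'$. Altogether,
$$|\mu_\sigma(g)-\mu_{\sigma'}(g)|\le\beta/2+C/M.$$
On the other hand, apply (8) to the $\kappa$-separated set $\Gamma_{k,R}\cup(-\Gamma_{k,R})\cup\{0\}$. For small $c_0$, it gives
$$\mu_\sigma(g)-\mu_{\sigma'}(g)=\alpha_j\int\Big(g-\int g\Big)^2\ge\beta .$$
For large $j$, this is a contradiction.

The easy vectors with a given code therefore lie in a Hamming ball of radius $M/4$. Such a ball has probability at most $e^{-M/8}$, so $\sigma$ is easy with probability at most $e^{-M/16}$.

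By the Borel–Cantelli lemma, there is a realization for which, for all $k$ and all $j$ beyond some $j_0$, the signs are regular and not easy. Let $\mu^*$ be the corresponding law. Given $b$, take the least $j\ge j_0$ with $b_j\ge b$. Then $M\lesssim b$ and $\beta\gtrsim1$, and the claim holds with $\tau=\tau_j$. ∎

For $k=1$, Lemma 4.3 bounds an average over ridge functions rather than a supremum. This lets one problem penalize a whole stage, by means of the following lemma.

**Lemma 4.4.** *For every price tree, every stage $t<T$ and every ridge function $r$,*
$$\sum_{n\in\mathcal N_t}W^n|\mathcal E^n(r)|\le6\,\mathrm{Err}.$$

*Proof.* Write $r=\ell_+$ with $\ell\in\mathcal H_0$. Consider the problem whose only choices are $y_t,y_{t+1}\in\{0,1\}$, with revenue
$$q=\tfrac12\,y_t\big(y_{t+1}\ell(\xi_{t+1})-\mu_{t+1}(r)\big).$$
It belongs to $\mathcal P$ and has optimal value $0$. Its error is $\frac12\sum_nW^n(\mathcal E^n(r))_+$. If we impose $y_t=1$, the error becomes $\frac12\sum_nW^n\mathcal E^n(r)$. The identity $|x|=2x_+-x$ gives the result. ∎

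**Theorem 4.5.** *Let $\mu_1=\dots=\mu_T=\mu^*$, let $0<\varepsilon\le1/2$, and let $\varepsilon\le\gamma\le\infty$. Every price tree with $\mathrm{Err}\le\varepsilon$ and $\mathrm{Mer}\le\gamma$ has $\gtrsim N^*(\varepsilon,\gamma)$ scenarios.*

*Proof.* We may assume that $\varepsilon$ is small. Put $(\varepsilon_0,k_0)=(\varepsilon,T)$. For $t\ge1$, let $(\varepsilon_t,k_t)$ be whichever of $(\varepsilon,1)$ and $(\gamma,T-t)$ gives the larger value of $\varepsilon_t^{-p_{k_t}}$. These values lie in $[\varepsilon^{-1},\varepsilon^{-2}]$, and their product is $N^*(\varepsilon,\gamma)$.

For every $t$ and every $R$, we have
$$\sum_{n\in\mathcal N_t}W^n|\nu^n-\mu^*|_{k_t,R}\le6\varepsilon_t. \tag{9}$$
At the root, this follows from $B_0\le\mathrm{Err}$. For the pair $(\gamma,T-t)$, it follows from the definition of $\mathrm{Mer}$. For the pair $(\varepsilon,1)$, it follows by integrating Lemma 4.4 against $\pi_R$.

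Choose one $\tau\in(0,1)$ with $\tau\gtrsim1$ for which Lemma 4.3 holds for all $b\le\varepsilon^{-2}$. Put
$$L=\log^A(1/\varepsilon),\qquad b_t=\big\lfloor(L\varepsilon_t)^{-p_{k_t}}\big\rfloor,$$
with a constant $A$ to be chosen. Call $n\in\mathcal N_t$ *poor* if $\nu^n$ is $(b_t,\tau)$-concentrated. By Lemma 4.3 and (9), the poor nodes of a stage have total weight $\lesssim1/L$, with constants independent of $A$. Choose $A$ so that this weight is at most $\frac12(\tau/2)^T$.

Call a child $m$ of a node of stage $t$ *light* if $w^m\le1/b_t$. Fewer than $b_t$ children of a node are not light. Hence, at a node that is not poor, the light children have total weight more than $\tau$.

Let $a_t$ be the total weight of the stage-$t$ nodes reached through light children only. Then $a_0=1$ and
$$a_{t+1}\ge\tau\big(a_t-\tfrac12(\tau/2)^T\big).$$
By induction, $a_t\ge(\tau/2)^t$. Each leaf counted in $a_T$ has weight at most $\prod_tb_t^{-1}$. The number of leaves is therefore at least $(\tau/2)^T\prod_tb_t\gtrsim N^*(\varepsilon,\gamma)$. ∎

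### Comparison of the two criteria

Put
$$\Sigma=p_1+\dots+p_T,\qquad\Sigma'=p_T+(T-1)p_1 .$$
Then $\Sigma'<\Sigma$ exactly when $T\ge3$. Call a tree *recombining* if all nodes of each stage use the same rule.

**Corollary 4.6.** *Let $\mu_1=\dots=\mu_T=\mu^*$, and consider price trees with at most $N$ scenarios.*

*(a) The infimum of $\mathrm{Err}$ is $\approx N^{-1/\Sigma'}$.*

*(b) The infimum of $\mathrm{Mer}$ is $\approx N^{-1/\Sigma}$.*

*(c) Every tree that minimizes $\mathrm{Mer}$ up to a fixed power of $\log N$ has $\mathrm{Err}\approx N^{-1/\Sigma}$, with constants that depend on that power.*

*(d) The infimum of $\mathrm{Err}$ over recombining trees is $\approx N^{-1/\Sigma}$.*

*Proof.* For (a) and (b), apply Theorems 3.4 and 4.5 with $\gamma=\infty$ and $\gamma=\varepsilon$, recalling that $\mathrm{Err}\le\mathrm{Mer}$. Theorem 4.5 also shows that $\log(1/\mathrm{Err})\le C\log(2+N)$, so all logarithms may be taken in $N$.

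For (c), apply Theorem 4.5 with $\varepsilon=\mathrm{Err}$ and $\gamma=\mathrm{Mer}\lesssim N^{-1/\Sigma}$. It gives
$$N\gtrsim\varepsilon^{-p_T}\gamma^{-(\Sigma-p_T)}\gtrsim\varepsilon^{-p_T}N^{1-p_T/\Sigma}.$$
Hence $\varepsilon\gtrsim N^{-1/\Sigma}$. The reverse bound follows from $\mathrm{Err}\le\mathrm{Mer}$.

For (d), Lemma 2.1(b) shows that a recombining tree has $\mathrm{Err}\ge\mathrm{Mer}/T$, so the lower bound follows from (b). For the upper bound, use one stratified rule per stage, with parameter $\lceil\varepsilon^{-p_{T-t}}\rceil$ at stage $t$, and apply Lemma 3.2(b). ∎

**Remark 4.7.** The gap is caused by the events. Without them, the recourse functions at a node depend in a Lipschitz way on the coefficients of at most $K^{T+1}$ affine revenues. They therefore form a set of entropy at most $C\log(2/r)$. The proof of Lemma 3.2(b), with exponent $0$ in (6), then gives a worst-case error $\lesssim b^{-1/p_1}$ at every node. Lemma 4.4 uses no events, so the proof of Theorem 4.5 applies with $k_t=1$ at every stage. In that subclass, with its own sets of recourse functions, both criteria require $\approx\varepsilon^{-Tp_1}$ scenarios for $\mu^*$.

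## 5 Conclusion

We have compared a figure of merit with the error that it is meant to control. For the class $\mathcal P$ and the worst price density, Theorems 3.4 and 4.5 determine the full trade-off between the two, up to logarithmic factors.

The node-error bound (3) loses nothing in the exponent, since its supremum over $\mathcal P$ lies between $\mathrm{Err}$ and $\sum_tK^{t+1}B_t$. The loss occurs when a worst case is taken separately at each node. For $T\ge3$, this step leads to polynomially larger trees, and no admissible choice of function sets repairs it. The figure of merit does have the right order for recombining trees.

The construction suggests a different design principle. The root should be judged by its worst-case integration error. Later nodes should receive independent rules, judged by their mean error on a fixed recourse function. In our class, their branching then no longer depends on the number of remaining stages.

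The lower bounds are proved for a specially constructed density, and we do not know whether they hold for the uniform one. We have not treated dimensions $d\le2$, unnormalized weights, price trees that vary with the events, or the dependence of the constants on $T$.

## References

[1] Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 4:3–18.

[2] Bourgain, J., Lindenstrauss, J., and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141.

[3] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

[4] E, W. and Wojtowytsch, S. (2020). On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.

[5] Haber, S. (1967). A modified Monte-Carlo quadrature. II. *Mathematics of Computation*, 21:388–397.

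[6] Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Mathematische Zeitschrift*, 41:367–379.

[7] Katscher, C., Novak, E., and Petras, K. (1996). Quadrature formulas for multivariate convex functions. *Journal of Complexity*, 12:5–16.

[8] Keutchayan, J., Munger, D., and Gendreau, M. (2017). On the scenario-tree optimal-value error for stochastic programming problems. Report CIRRELT-2017-05, whose numbering we follow. Revised version in *Mathematics of Operations Research*, 45:1572–1595, 2020.

[9] Keutchayan, J., Munger, D., Gendreau, M., and Bastin, F. (2017). A new scenario-tree generation approach for multistage stochastic programming problems based on a demerit criterion. Report CIRRELT-2017-74.

[10] Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

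[11] Pflug, G. C. and Pichler, A. (2026). Approximation of multistage stochastic processes. arXiv:2611.35763.

[12] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

[13] Reaiche, M. M. C. R. (2016). A note on sample complexity of multistage stochastic programs. *Operations Research Letters*, 44:430–435.

[14] Şen, B., Hu, Y., and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

[15] Shapiro, A. (2006). On complexity of multistage stochastic programs. *Operations Research Letters*, 34:1–8.

[16] Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[17] Siegel, J. W. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

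[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[19] Winkler, G. (1988). Extreme points of moment sets. *Mathematics of Operations Research*, 13:581–587.
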